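# TWO SOLVES PER OBSERVATION: A STOCHASTIC CUTTING PLANE METHOD WHOSE STATISTICAL AND GEOMETRIC COSTS ADD

Claude

*Autonomous unpublished manuscript*

We present a cutting plane algorithm for stochastic convex programs in $d$ variables, including two-stage linear programs with complete recourse. Each observation is used in at most two subproblem solves. Suppose that the sampled functions are convex, the feasible set has Euclidean radius $R$, the objective has range at most $\Delta$, and the sampled subgradients have variance at most $\sigma^2$. Given these bounds, the algorithm attains expected error $\epsilon$ with an expected $O(\sigma^2R^2/\epsilon^2+d\log(2\Delta/\epsilon))$ solves. This is the cost of sampling plus the cost of solving one deterministic problem, and it is optimal up to a constant when $\epsilon\le\Delta/(16d)$. Earlier cutting plane bounds under bounded variance multiply the two costs. For bounded noise, the $\epsilon^{-2}$ term depends only on the variance at an optimal solution. The algorithm also supplies a confidence bound on its own error.

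## 1. Introduction.

We consider the stochastic convex program

$$
(P)\qquad \text{Min } f(x)=E[h(x,\omega)]\quad\text{s.t. } x\in X,
$$

where $X\subset\mathbb R^d$ is convex and compact and $h(\cdot,\omega)$ is convex for every $\omega$. The leading example is the two-stage linear program with complete recourse, in which

$$
h(x,\omega)=cx+\text{Min}\{qy\mid Wy=\omega-Tx,\ y\ge0\}.
$$

A *solve* at $(x,\omega)$ returns $h(x,\omega)$ and a subgradient $g(x,\omega)$. In the example, $g=c-\pi T$ for an optimal dual solution $\pi$. We measure the cost of a method by its number of solves.

Two classes of methods are available. Deterministic cutting plane methods reach accuracy $\epsilon$ in $O(d\log(\Delta/\epsilon))$ iterations, where $\Delta$ is the range of $f$ (Levin [1965], Newman [1965]). They are nearly indifferent to the steepness of $f$, but every iteration needs an accurate expectation. Stochastic approximation needs one solve per iteration, and $O((L^2+\sigma^2)R^2/\epsilon^2)$ iterations (Nemirovski et al. [2009]). Here $L$ is a Lipschitz constant of $f$, $\sigma^2$ bounds the variance of $g$, and $R$ is the radius of $X$. The term $L^2R^2/\epsilon^2$ is paid even if there is no noise.

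Higle and Sen [1991] introduced stochastic decomposition in order to obtain the advantages of both classes. Their method solves each new observation at two points, builds a piecewise linear model from the results, and has an optimal accumulation point with probability one. Rates are now known for a quadratic variant (Liu and Sen [2020]), and stochastic bundle methods match the rate of stochastic approximation (Liang, Guigues and Monteiro [2024], Liang, Monteiro and Zhang [2025]). The strongest quantitative form of the original goal would be a method that uses

$$
O\!\left(\frac{\sigma^2R^2}{\epsilon^2}+d\log\frac{2\Delta}{\epsilon}\right) \tag{1}
$$

solves, since each term is necessary by itself.

Cutting plane methods with sampled batches use $\tilde O(d\,\sigma^2R^2/\epsilon^2+d)$ solves, where $\tilde O$ hides logarithms (Marsden et al. [2025], extending Sidford and Zhang [2023]; see also Gladin and Zainullina [2021]). The same product appears when a cutting plane method is applied to a sample average problem. Marsden et al. obtain an additive bound, up to logarithms, if the noise in every direction is of order $\sigma/\sqrt d$. Their Open Problem 1 asks whether bounded variance alone is enough.

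We prove (1) for problem $(P)$ under bounded variance, with no extra logarithms. The proof uses two features of $(P)$ that the abstract oracle of Marsden et al. lacks: the sampled functions are convex, and one of them can be evaluated at two points. Thus we settle their question for stochastic convex programs. We make no claim about an oracle that draws fresh noise at every call.

The same algorithm has a sharper guarantee when the noise is bounded. Suppose that any two sampled subgradients at a common point differ by at most $M$, and let $\sigma_*^2$ be the variance at an optimal solution, as defined in §2.1. With $\Lambda=\log(50\Delta/\epsilon)$, the expected number of solves is

$$
O\!\left(\frac{\sigma_*^2R^2}{\epsilon^2}+\frac{\sqrt{d\Lambda}\,MR}{\epsilon}+d\Lambda\right). \tag{2}
$$

For a recourse problem, the leading term is therefore governed by the variability of the *optimal* dual prices. Large penalties incurred only by poor decisions do not enter it. To our knowledge, earlier bounds of this kind require smooth functions (Bach and Moulines [2011]) or exact proximal steps on the sampled functions (Asi and Duchi [2019]). All three terms in (2) are necessary, the second up to the factor $\sqrt\Lambda$. Both results assume that bounds on the stated parameters are known, and both extend to general norms.

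Several ingredients are familiar. We use the centroid and normalizing constant of a Gibbs distribution, as in continuous exponential weights (Cover [1991]). The second solve is made at an extragradient point (Korpelevich [1976]). Maxima of two cuts are standard in bundle methods. The new ingredient is Lemma 3. It shows that a Gibbs distribution gains more from the kink between two cuts of the *same* observation than it loses from their steepness.

In §2 we give the assumptions and prove this lemma. The algorithm and its analysis occupy §3. A termination criterion is derived in §4, and lower bounds and implementation are discussed in §5.

## 2. The fundamental idea.

The algorithm maintains a convex piecewise linear model $F$ and a probability density proportional to $e^{-\kappa\psi-F}$ on $X$, where $\psi$ is a fixed regularizer. It solves subproblems near the mean of this density. Adding a function $\phi$ to the model reduces the logarithm of the normalizing constant by

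$$
V=-\log E[e^{-\phi(Z)}],
$$

where $Z$ has the current density. If each $\phi$ lies below a weighted sampled function, the sum of these reductions is bounded above in terms of the optimal value. We therefore need a good lower bound on each $V$.

For a single cut, $V$ falls short of the sampled value by about the squared length of the slope. This loss is the source of the term $L^2$ in stochastic approximation. A second cut will allow us to recover it.

### 2.1. Notation and assumptions.

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and $\|\cdot\|_*$ its dual. For a positive definite matrix $S$, put $|v|_S=(v^\top Sv)^{1/2}$. Let $f^*$ be the optimal value of $(P)$. The *cut* of $h(\cdot,\omega)$ at $x$ is the affine function $u\mapsto h(x,\omega)+\langle g(x,\omega),u-x\rangle$.

We assume the following.

**A1.** The set $X$ is convex and compact, with nonempty interior. The function $\psi\ge0$ is continuous and 1-strongly convex on $X$ with respect to $\|\cdot\|$.

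**A2.** Each $h(\cdot,\omega)$ is convex and continuous on $X$, and $g(x,\omega)$ is a jointly measurable choice of subgradient. Moreover, $E\sup_X|h(x,\omega)|<\infty$ and $\max_Xf-f^*\le\Delta$.

**A3.** For all $x\in X$, $E\|g(x,\omega)-Eg(x,\omega)\|_*^2\le\sigma^2$.

In the Euclidean case one takes $\psi(x)=\|x-x_0\|^2/2$.

The size of the noise enters through two quantities. The first is a tail second moment. With $\omega,\omega'$ independent and $D(x)=\|g(x,\omega)-g(x,\omega')\|_*$, put

$$
v(\theta)=\sup_{x\in X}E\big[D(x)^2\,\mathbf 1\{D(x)>\theta\}\big].
$$

By A3, $v(\theta)\le4\sigma^2$. If $D(x)\le M$ almost surely for each $x$, then $v(M)=0$.

The second measures the noise at optimality. Call $\sigma_*$ *admissible* if, for every $\eta>0$, there is an integrable random affine function $\ell_*(\cdot,\omega)$, with slope $g_*(\omega)$, such that

$$
\ell_*(\cdot,\omega)\le h(\cdot,\omega)\ \text{ and }\ E\ell_*(\cdot,\omega)\ge f^*-\eta\ \text{ on }X,
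\qquad E\|g_*-Eg_*\|_*^2\le\sigma_*^2. \tag{3}
$$

For example, let $x^*$ be optimal, and suppose that $g_*(\omega)\in\partial h(x^*,\omega)$ satisfies the optimality condition $\langle Eg_*,x-x^*\rangle\ge0$ on $X$. Then the standard deviation of $g_*$ is admissible. In a recourse problem, $g_*=c-\pi^*(\omega)T$ for an optimal dual solution $\pi^*$ of the extensive form. Throughout, $\sigma_*$ denotes any admissible number.

**LEMMA 1.** *The number $\sigma$ is admissible.*

**PROOF.** The expected cut at $x$ equals $f(x)\ge f^*$ at $x$, so it exceeds $f^*-\eta$ near $x$. By compactness, finitely many expected cuts have a maximum exceeding $f^*-\eta$ throughout $X$. By the minimax theorem, some convex combination of them is at least $f^*-\eta$ on $X$. Let $\ell_*$ be the same combination of the sampled cuts. Its slope satisfies (3) by A3 and Minkowski's inequality. ∎

We also need three standard properties of log-concave distributions.

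**LEMMA 2.** *Let $Z$ have a density proportional to $e^{-U}$ on $X$, with $U$ convex and continuous. Let $m$ and $\Sigma$ be its mean and covariance.*

(a) *If $|\theta|_\Sigma\le1/2$, then $\log Ee^{\langle\theta,Z-m\rangle}\le|\theta|_\Sigma^2$.*

(b) *If $|\theta|_\Sigma=1$ and $t\ge0$, then $P(\langle\theta,Z-m\rangle\ge t)\ge1/e-t$. In particular, $X$ contains every $z$ with $|z-m|_{\Sigma^{-1}}\le1/3$.*

(c) *If $U-\kappa\psi$ is convex, with $\kappa>0$, then for every $\theta$,*

$$
|\theta|_\Sigma^2\le\frac{\|\theta\|_*^2}{\kappa},\qquad
\log Ee^{\langle\theta,Z-m\rangle}\le\frac{\|\theta\|_*^2}{2\kappa}.
$$

**PROOF.** See the appendix. ∎

### 2.2. Two cuts from one observation.

Exact moments will not be required. We call $(x,S)$ a *$\delta$-estimate* of $(m,\Sigma)$ if

$$
|x-m|_{\Sigma^{-1}}\le\delta,\qquad \Sigma\preceq S\preceq2\Sigma.
$$

**LEMMA 3.** *Let $Z$ be as in Lemma 2, and let $(x,S)$ be a $\delta$-estimate with $\delta\le1/100$. Let $h$ be convex and subdifferentiable on $X$, let $g\in\partial h(x)$, and suppose that $\gamma=|g|_S\le1/1000$. Then $z=x-4Sg$ belongs to $X$. If $\ell$ is the cut at $x$ with slope $g$, and $\ell'$ is any cut of $h$ at $z$, then $V=-\log Ee^{-\max\{\ell(Z),\ell'(Z)\}}$ satisfies*

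$$
V\ge h(x)-2\gamma^2-\delta^2, \tag{4}
$$

$$
V\ge\min\{h(x),h(z)\}+\gamma^2-\delta^2. \tag{5}
$$

**PROOF.** Since $\Sigma^{-1}\preceq2S^{-1}$,

$$
|z-m|_{\Sigma^{-1}}\le\delta+4\sqrt2\,\gamma\le0.016,
$$

and $z\in X$ by Lemma 2(b). Subtracting a constant, assume that $h(x)=0$. Lemma 2(a) gives

$$
\log Ee^{-\ell(Z)}\le\gamma^2+\gamma\delta\le2\gamma^2+\delta^2, \tag{6}
$$

which proves (4). If $h(z)\le-3\gamma^2$, then (4) implies (5).

Suppose instead that $h(z)>-3\gamma^2$. Then $\gamma>0$. The affine function $w=\ell'-\ell$ satisfies

$$
w(x)\le0,\qquad w(z)=h(z)+4\gamma^2>\gamma^2.
$$

If $b$ is its slope, then $\gamma^2<\langle b,z-x\rangle\le4\sqrt2\,\gamma\,|b|_\Sigma$. Hence $|b|_\Sigma\ge\gamma/6$.

Let $H$ be the event $\langle b,Z-z\rangle\ge|b|_\Sigma/8$. On $H$ we have $w(Z)\ge\gamma/48$. By Lemma 2(b),

$$
P(H)\ge1/e-1/8-0.016>0.226.
$$

Also $E|\ell(Z)|\le\gamma(1+\delta)\le0.002$. The inequality $e^{-s}\ge1-|s|$ now gives $E[e^{-\ell(Z)}\mathbf 1_H]\ge0.22$. Therefore, by (6),

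$$
Ee^{-\max\{\ell,\ell'\}}
\le e^{2\gamma^2+\delta^2}-0.22\,(1-e^{-\gamma/48})
\le e^{2\gamma^2+\delta^2}-\frac{\gamma}{240}.
$$

Finally, $e^{2\gamma^2+\delta^2}-e^{\delta^2-\gamma^2}\le4\gamma^2\le\gamma/240$. Thus $V\ge\gamma^2-\delta^2$, which proves (5). ∎

The term $\gamma^2$ has opposite signs in (4) and (5). We shall use (5) to bound the sum of these terms over the whole run, and then (4) to bound the error.

## 3. The two-solve algorithm.

Lemma 3 will be applied to $\beta h(\cdot,\omega)$, where the weight $\beta$ makes the slope small. To avoid bias, $\beta$ must be chosen before $\omega$ is drawn. We compute it from a separate pilot observation.

### 3.1. Further notation.

The inputs are an accuracy $0<\epsilon\le\Delta$, a number $R>0$, and an integer $n\ge Q$, where

$$
\Lambda=\log\frac{50\Delta}{\epsilon},\qquad Q=d\Lambda.
$$

Ordinarily $R^2\ge\max_X\psi$. Put

$$
\kappa=\frac Q{R^2},\qquad B=\frac{50Q}{\epsilon},\qquad \bar\beta=\frac Bn,\qquad
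\tau=\frac1{2000},\qquad \delta^2=\frac{\tau^2Q}{32n}.
$$

Here $B$ is the total weight to be assigned, and $\bar\beta$ is the largest weight of one observation.

**Algorithm.**

**Step 0.** Set $F_0\leftarrow0$ and $k\leftarrow0$.

**Step 1.** Set $k\leftarrow k+1$. Let $\mu_k$ have density proportional to $e^{-\kappa\psi-F_{k-1}}$ on $X$. Obtain a $\delta$-estimate $(x^k,S_k)$ of its mean and covariance.

**Step 2.** Draw a new observation $\tilde\omega^k$ and solve at $x^k$, obtaining $\tilde g_k=g(x^k,\tilde\omega^k)$. With $\tau/0=\infty$, set

$$
\beta_k=\min\Big\{\bar\beta,\ \frac{\tau}{|\tilde g_k|_{S_k}},\ B-\sum_{t<k}\beta_t\Big\}.
$$

**Step 3.** Draw a new observation $\omega^k$, and write $h_k=h(\cdot,\omega^k)$.

a. Solve at $x^k$, obtaining a cut $\phi_k$ with slope $g_k$.

b. If $\beta_k|g_k|_{S_k}\le2\tau$, solve the same observation at $z^k=x^k-4\beta_kS_kg_k$. Replace $\phi_k$ by the maximum of the two cuts.

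**Step 4.** Set $F_k\leftarrow F_{k-1}+\beta_k\phi_k$. If $\sum_{t\le k}\beta_t<B$, repeat from Step 1.

**Step 5.** Set $K\leftarrow k$ and return

$$
\hat x=\frac1B\sum_{k=1}^K\beta_kx^k,\qquad
\overline f=\frac1B\sum_{k=1}^K\beta_kh_k(x^k),\qquad
\underline f=\frac1B\min_XF_K.
$$

All observations are independent. The algorithm makes at most $3K$ solves, all at feasible points, and at most two for any observation. Note that $\phi_k\le h_k$ on $X$.

### 3.2. Proof of convergence.

Define

$$
V_k=-\log\int e^{-\beta_k\phi_k}\,d\mu_k,\qquad \lambda=\frac{\epsilon}{50\Delta}.
$$

Then $d\log(1/\lambda)=Q$ and $\lambda\Delta B=Q$. We begin with the upper bound on the sum of the $V_k$.

**LEMMA 4.** *For every $u\in X$ and every $k\le K$,*

$$
\sum_{t\le k}V_t\le Q+\kappa\psi(u)+(1-\lambda)F_k(u)+\lambda\int F_k\,d\mu_1.
$$

**PROOF.** The sum telescopes to $-\log\int e^{-F_k}d\mu_1$. Restrict this integral to $(1-\lambda)u+\lambda X$ and change variables. Convexity of $F_k$ and $\psi$, together with $\psi\ge0$, gives

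$$
\int e^{-F_k}d\mu_1\ge\lambda^d\,e^{-\kappa\psi(u)-(1-\lambda)F_k(u)}\int e^{-\lambda F_k}d\mu_1.
$$

Apply Jensen's inequality to the last integral. ∎

For the lower bounds, fix $\eta>0$ and a function $\ell_*$ as in (3). This function is used only in the analysis. Let

$$
e_k(x)=\ell_*(x,\omega^k)-E\ell_*(x,\omega),
$$

and let $\xi_k$ be the slope of $e_k$. Put

$$
\gamma_k=\beta_k|g_k|_{S_k},\qquad
t_k=\beta_k\|g_k-\tilde g_k\|_*\sqrt{2/\kappa},\qquad
s_k=\beta_k\|\xi_k\|_*\sqrt{2/\kappa}.
$$

By Lemma 2(c) and the definition of a $\delta$-estimate,

$$
\beta_k|g_k-\tilde g_k|_{S_k}\le t_k,\qquad \beta_k|\xi_k|_{S_k}\le s_k. \tag{7}
$$

Call iteration $k$ *regular* if $t_k\le\tau/2$, and *short* if $\beta_k|\tilde g_k|_{S_k}=\tau$. Assign it the charge

$$
a_k=\begin{cases}2\gamma_k^2&\text{if it is regular,}\\ 11t_k^2&\text{otherwise.}\end{cases}
$$

**LEMMA 5.** *At every iteration,*

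$$
V_k\ge\beta_kh_k(x^k)-a_k-\delta^2, \tag{8}
$$

$$
V_k\ge\beta_k\big(f^*-\eta+e_k(x^k)\big)+\frac{a_k}4-8s_k^2-14t_k^2\mathbf 1\{t_k>\tau/2\}-\delta^2. \tag{9}
$$

*At a short iteration, $a_k\ge\tau^2/2$.*

**PROOF.** By (3), $h_k\ge f^*-\eta+e_k$ on $X$.

Suppose that the iteration is regular. Then $\gamma_k\le3\tau/2$ by (7), so Step 3b makes the second solve. Lemma 3 applies to $\beta_kh_k$, and (4) is (8). Furthermore,

$$
\beta_k|e_k(z^k)-e_k(x^k)|\le4\gamma_ks_k\le\frac{\gamma_k^2}2+8s_k^2.
$$

Substitution in (5) gives

$$
V_k\ge\beta_k\big(f^*-\eta+e_k(x^k)\big)+\frac{\gamma_k^2}2-8s_k^2-\delta^2,
$$

which is (9).

Suppose that the iteration is not regular, so that $\tau<2t_k$. We use only the first cut. Let $Z$ have law $\mu_k$ and mean $m$, and write $g_k=\tilde g_k+(g_k-\tilde g_k)$. The Cauchy–Schwarz inequality and Lemma 2(a),(c) give

$$
\begin{aligned}
\log Ee^{-\beta_k\langle g_k,Z-m\rangle}
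&\le\tfrac12\log Ee^{-2\beta_k\langle\tilde g_k,Z-m\rangle}
+\tfrac12\log Ee^{-2\beta_k\langle g_k-\tilde g_k,Z-m\rangle}\\
&\le2\tau^2+t_k^2/2\le8.5\,t_k^2.
\end{aligned}
$$

Replacing $m$ by $x^k$ adds at most $(\tau+t_k)\delta\le3t_k\delta\le2.25\,t_k^2+\delta^2$. This proves (8). Since $-a_k\ge a_k/4-14t_k^2$, (9) follows from (8).

Finally, a short regular iteration has $\gamma_k\ge\tau/2$ by (7), so $a_k\ge\tau^2/2$. An iteration that is not regular has $a_k\ge11\tau^2/4$. ∎

We can now prove the main result.

**THEOREM 6.** *There is an absolute constant $C$ with the following property. Assume A1–A3, and suppose that $n\ge Q$ satisfies*

$$
n\ge\frac{CR^2}{\epsilon^2}\big(\sigma_*^2+v(\theta)\big),
\qquad\text{where }\ \theta=\frac{\tau n\epsilon}{150R\sqrt Q}. \tag{10}
$$

*Let $x^*$ be optimal and put $\rho=\psi(x^*)/R^2$. Then the algorithm terminates with probability one, and*

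$$
E[K]\le n+C(1+\rho)Q,\qquad E[f(\hat x)]-f^*\le\frac{39+10\rho}{50}\,\epsilon.
$$

*In particular, if $\psi(x^*)\le R^2$, the expected error is at most $\epsilon$ and the expected number of solves is $O(n)$.*

**PROOF.** Since $\beta_k$ and $x^k$ are determined before $\omega^k$ is drawn,

$$
E[\beta_ke_k(x^k)]=0,\qquad E[\beta_kh_k(x^k)]=E[\beta_kf(x^k)],\qquad
E[\beta_kh_k(x)]=f(x)E[\beta_k] \tag{11}
$$

for each fixed $x$. All terms are taken to be zero after termination. These identities may be summed over $k$ because $\sum\beta_k\le B$ and A2 holds.

Fix an integer $N$. Until further notice, sums run over $k\le K_N=\min\{K,N\}$. Put $A=E\sum a_k$, which is finite by A3.

*The number of iterations.* At most $n$ iterations have weight $\bar\beta$. Every other iteration, except possibly the last, is short. By Lemma 5,

$$
E[K_N]\le n+1+2A/\tau^2. \tag{12}
$$

*The noise.* Since $\sum\beta_k^2\le\bar\beta B$,

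$$
8E\sum s_k^2\le\frac{16\sigma_*^2\bar\beta B}{\kappa}
=16\cdot50^2\,\frac{\sigma_*^2R^2}{n\epsilon^2}\,Q\le Q \tag{13}
$$

when $C$ is large enough. If $t_k>\tau/2$, then

$$
\|g_k-\tilde g_k\|_*>\frac{\tau\sqrt\kappa}{2\sqrt2\,\bar\beta}>\theta.
$$

Condition on the history through Step 1 of iteration $k$, and bound $\beta_k$ by $\bar\beta$. The conditional expectation of $14t_k^2\mathbf 1\{t_k>\tau/2\}$ is then at most

$$
\frac{28\bar\beta^2v(\theta)}{\kappa}
=28\cdot50^2\,\frac{R^2v(\theta)}{n\epsilon^2}\,\frac Qn\le\delta^2,
$$

again when $C$ is large enough. Using (12) and $Q\le n$, we obtain

$$
E\sum\big(14t_k^2\mathbf 1\{t_k>\tau/2\}+\delta^2\big)
\le2\delta^2E[K_N]\le Q+\frac A8. \tag{14}
$$

*The total charge.* Apply Lemma 4 with $u=x^*$. Since $\phi_k\le h_k$, (11) gives

$$
E\sum V_k\le(1+\rho)Q+(f^*+\lambda\Delta)E\sum\beta_k
\le(2+\rho)Q+f^*E\sum\beta_k. \tag{15}
$$

On the other hand, (9), (11), (13) and (14) give

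$$
E\sum V_k\ge f^*E\sum\beta_k-\eta B+\frac A8-2Q.
$$

The charges do not depend on $\eta$. Comparing the two bounds and letting $\eta\downarrow0$ yields

$$
A\le8(4+\rho)Q. \tag{16}
$$

Now let $N\to\infty$. By monotone convergence, (12) and (16) give the bound on $E[K]$, and hence termination. From here on, sums run over the whole run. By (14) and (16),

$$
E\sum(a_k+\delta^2)\le(37+9\rho)Q. \tag{17}
$$

*The error.* Summing (8) gives

$$
B\overline f\le\sum V_k+\sum(a_k+\delta^2). \tag{18}
$$

The argument for (15) applies to the whole run, in which $\sum\beta_k=B$. Together with (17) and (18), it gives

$$
E[\overline f]\le f^*+(39+10\rho)Q/B.
$$

By convexity and (11), $E[f(\hat x)]\le E[\overline f]$. Since $Q/B=\epsilon/50$, the result follows. ∎

The bounds announced in §1 correspond to two choices of $n$.

**COROLLARY 7.** *Assume A1–A3 and $\psi(x^*)\le R^2$ for some optimal $x^*$.*

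(a) *Expected error $\epsilon$ is attained with an expected number of solves given by (1).*

(b) *If $\|g(x,\omega)-g(x,\omega')\|_*\le M$ almost surely for each $x\in X$, it is attained with an expected number given by (2).*

**PROOF.** For (a), Lemma 1 and $v\le4\sigma^2$ allow us to take $n=\lceil Q+5C\sigma^2R^2/\epsilon^2\rceil$. For (b), take

$$
n=\Big\lceil Q+\frac{C\sigma_*^2R^2}{\epsilon^2}+\frac{150MR\sqrt Q}{\tau\epsilon}\Big\rceil.
$$

Then $\theta\ge M$, so $v(\theta)=0$. ∎

By Markov's inequality, the same orders hold with a fixed limit on the number of solves and success probability $2/3$.

Restarting gives the usual faster statistical rate under quadratic growth. The steepness of $f$ still enters only through $\Lambda$.

**COROLLARY 8.** *Assume A1–A3 with the Euclidean norm. Suppose that $f(x)-f^*\ge(\nu/2)\operatorname{dist}(x,X^*)^2$ on $X$, where $X^*$ is the optimal set and $\nu>0$ is known. Then expected error $\epsilon$ is attained with an expected $O(\sigma^2/(\nu\epsilon)+d\Lambda^2)$ solves. Under the hypothesis of Corollary 7(b), it is also attained with an expected*

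$$
O\Big(\frac{\sigma_*^2}{\nu\epsilon}+M\sqrt{\frac{d\Lambda}{\nu\epsilon}}+d\Lambda^2\Big)
$$

*solves.*

**PROOF.** Let $J=\lceil\log_2(\Delta/\epsilon)\rceil$ and $\epsilon_j=2^{J-j}\epsilon$. Any $\hat x_0\in X$ has error at most $\epsilon_0$. For $j=1,\dots,J$, obtain $\hat x_j$ by running the algorithm with accuracy $\epsilon_j$, regularizer $\|x-\hat x_{j-1}\|^2/2$, parameter $R^2=2\epsilon_j/\nu$, and $n$ as in Corollary 7.

Apply Theorem 6 conditionally on $\hat x_{j-1}$, taking $x^*$ to be the nearest optimal point. If $\hat x_{j-1}$ has expected error at most $2\epsilon_j$, the growth condition gives $E[\rho]\le1$. Both bounds in Theorem 6 are affine in $\rho$. Hence $\hat x_j$ has expected error at most $\epsilon_j$, at the cost given by Corollary 7. Summing over $j$ proves the result. ∎

## 4. Termination criteria.

A recommended decision should come with an estimate of its cost and of its distance from optimality. The values $\overline f$ and $\underline f$ provide both without further solves. As in Higle and Sen [1991], the lower estimate is the minimum of a model built from sampled cuts.

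**THEOREM 9.** *Assume A1–A3 and $\max_X\psi\le R^2$.*

(a) *For every $n\ge Q$ and $0<\alpha<1$, the probability that the algorithm terminates with*

$$
f(\hat x)-f^*>\overline f-\underline f+\sigma R\sqrt{\frac8{n\alpha}}
$$

*is at most $\alpha$.*

(b) *If (10) also holds, then*

$$
E[\underline f]\le f^*\le E[f(\hat x)]\le E[\overline f]\le E[\underline f]+\epsilon.
$$

**PROOF.** Let $x^*$ be optimal. Strong convexity of $\psi$, applied at a midpoint, shows that $\|x-x^*\|^2\le8R^2$ on $X$. Integrating $g-Eg$ along the segment from $x^*$ to $x$ and using A3 gives

$$
\operatorname{Var}[h(x,\omega)-h(x^*,\omega)]\le8\sigma^2R^2.
$$

Consequently the sum of martingale differences

$$
Y=\frac1B\sum_k\beta_k\big[f(x^k)-f^*-h_k(x^k)+h_k(x^*)\big]
$$

has $E[Y^2]\le8\sigma^2R^2\bar\beta/B=8\sigma^2R^2/n$. At termination,

$$
B\underline f\le F_K(x^*)\le\sum_k\beta_kh_k(x^*). \tag{19}
$$

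Thus $f(\hat x)-f^*\le\overline f-\underline f+Y$, and Chebyshev's inequality proves (a).

For (b), (11) and (19) give $E[\underline f]\le f^*$. We have already shown that $f^*\le E[f(\hat x)]\le E[\overline f]$. Apply Lemma 4 at a minimizer $u$ of $F_K$, where $\kappa\psi(u)\le Q$. Taking expectations,

$$
E\sum V_k\le3Q+(1-\lambda)BE[\underline f]+\lambda Bf^*.
$$

Combine this with (17), (18), $\rho\le1$ and $f^*\le E[\overline f]$ to obtain

$$
(1-\lambda)B\,E[\overline f-\underline f]\le49Q.
$$

Since $\lambda\le1/50$, the last inequality in (b) follows. ∎

Part (a) does not require (10). One may therefore try increasing values of $n$ and accept the first completed run whose bound is small enough. If run $j$ uses the level $\alpha_j$, the accepted bound is wrong with probability at most $\sum_j\alpha_j$.

## 5. Optimality and implementation.

For the lower bounds, let $X$ be the Euclidean unit ball and let $\epsilon\le\Delta/(16d)$. Consider randomized methods that must return an $\epsilon$-optimal point with probability $2/3$.

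Two bounds are classical. Without noise, $\Omega(d\log(\Delta/\epsilon))$ solves are necessary (Nemirovski and Yudin [1983]; for randomized methods, Braun, Guzmán and Pokutta [2017]). For random linear objectives, $\Omega(\sigma^2/\epsilon^2)$ observations are necessary (Nemirovski and Yudin [1983]). The latter instances have noise bounded by $O(\sigma)$ and the same variance at every point, so they also give the first term of (2). One solve reveals a linear function completely, so solving it again does not help.

Thus (1) is optimal up to a constant, as are the first and last terms of (2). The remaining term is also necessary, by a standard argument about unobserved rare events.

**THEOREM 10.** *Let $\epsilon\le M/(16\sqrt d)$. Consider simple recourse problems on the Euclidean unit ball with random right-hand side, $\sigma_*=0$, noise bound $M$, and objective range at most $16\epsilon$. A method that solves all such problems to accuracy $\epsilon$ with probability $2/3$ needs more than $M\sqrt d/(160\epsilon)$ observations, however many solves it makes on each.*

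**PROOF.** Let

$$
h(x,\omega)=\frac M2\sum_{j=1}^d\big[(\omega_j^+-x_j)_++(\omega_j^-+x_j)_+\big].
$$

Choose signs $s_1,\dots,s_d$ independently and uniformly, and put $p=16\epsilon/(M\sqrt d)\le1/d$. Scenario $j$ has probability $p$. In it, $\omega_j^{s_j}=1/\sqrt d$ and all other components equal $-2$. With the remaining probability all components equal $-2$. Then

$$
f(x)=\frac{pM}2\sum_{j=1}^d\big(1/\sqrt d-s_jx_j\big)_+.
$$

The optimal value is zero, attained at $s/\sqrt d$, and $f\le pM\sqrt d=16\epsilon$ on $X$. The choice $\ell_*=0$ shows that $\sigma_*=0$ is admissible. All sampled subgradients have norm at most $M/2$.

With at most $1/(10p)$ observations, the expected number of distinct scenarios $j$ observed is at most $d/10$. So with probability at least $4/5$, at least $d/2$ are unobserved. Their signs are uniform and independent of the output $\hat x$. With conditional probability at least $1/2$, at least $d/4$ of them have $s_j\hat x_j\le0$. In that case $f(\hat x)\ge pM\sqrt d/8=2\epsilon$. The method therefore fails with probability at least $2/5$ for some choice of signs. ∎

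We turn to Step 1, which takes the place of the usual master program. It requires no solves, since the density of $\mu_k$ is known explicitly up to a constant. Suppose that $\psi$ is quadratic, $X$ is a polytope with a known interior ball, and the subgradients are bounded. Random walk methods then sample $\mu_k$ to any prescribed total variation accuracy in polynomial time, with the bounds on the data entering through their logarithms (Lovász and Vempala [2007]). Bertsimas and Vempala [2004] implement deterministic centroid cuts in this way.

Fourth moments of log-concave variables are bounded by a constant times their squared variances. Hence a number of samples polynomial in $d$, $n$ and $1/\alpha$ gives a $\delta$-estimate with probability $1-\alpha$. To account for failures, compare the run with one in which every failed estimate is replaced by the exact moments. Our theorems apply to the second run, and the two agree for $N$ iterations with probability at least $1-N\alpha$.

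The constants in our analysis are large and have not been optimized. We report no computational experiments.

## 6. Conclusions.

For stochastic convex programs with bounded subgradient variance, the cost of sampling and the cost of nonsmooth optimization need only be added. Two solves on a common observation are enough to achieve this. When the noise is bounded, the leading term depends only on the variance at optimality. The method also retains a piecewise linear model and an estimate of its own error, which were two of the original reasons for combining sampling with decomposition.

Three questions remain. The first is whether the Gibbs centroid can be replaced by an ordinary linear or quadratic master program without losing (1). The second is whether the factor $\sqrt\Lambda$ in (2) is necessary. The third concerns integer first-stage decisions, which stochastic decomposition allows and which the small step in Lemma 3 does not.

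## Appendix.

**PROOF OF LEMMA 2.** One-dimensional marginals and exponential tilts of a log-concave distribution are log-concave (Prékopa [1973]). We may assume $\theta\ne0$.

(a) A centered log-concave random variable $Y$ satisfies $|EY^3|\le2(EY^2)^{3/2}$ (Bubeck and Eldan [2019]). Applying this to the tilted distributions shows that $G(t)=\log Ee^{t\langle\theta,Z-m\rangle}$ satisfies $|G'''|\le2(G'')^{3/2}$. With $s=|\theta|_\Sigma$, it follows that $G''(t)\le s^2/(1-st)^2$ on $[0,1]$. Since $G(0)=G'(0)=0$, we get $G(1)\le-s-\log(1-s)\le s^2$ for $s\le1/2$.

(b) A log-concave random variable with mean zero and variance one is nonnegative with probability at least $1/e$, and its density is at most one (Lovász and Vempala [2007]). This gives the inequality. If $z\notin X$ and $|z-m|_{\Sigma^{-1}}\le1/3$, there is a closed halfspace containing $z$ and missing $X$. It would have probability at least $1/e-1/3>0$, a contradiction.

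(c) Let $\theta_0=\theta/\|\theta\|_*$. Since $\langle\theta_0,u\rangle^2\le\|u\|^2$, the function $U(x)-\kappa\langle\theta_0,x\rangle^2/2$ is convex. By Prékopa's theorem, the density of $\langle\theta_0,Z\rangle$ is $e^{-\kappa s^2/2}$ times a log-concave function. Such a density has variance at most $1/\kappa$ (Brascamp and Lieb [1976]), which proves the first inequality. The same holds for every exponential tilt. Thus $G''\le\|\theta\|_*^2/\kappa$, and integrating twice proves the second. ∎
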